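# Construction of subgame perfect Nash equilibria in dynamic Stackelberg games without convergence of strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caruso, Ceparano and Morgan obtain a subgame perfect Nash equilibrium (SPNE) of a two-stage Stackelberg game from SPNEs of perturbed games. They assume that the outcomes and the follower's strategies converge, and they correct the limit at one point. We remove the convergence assumption and extend the construction to discrete-time games with observed moves, finitely many players, any horizon, simultaneous moves and chance moves. Approximate pure SPNEs of the perturbed games generate an exact pure SPNE under four conditions: feasible actions can be approximated, transition probabilities converge in total variation, the costs are uniformly bounded and converge in a one-sided sense, and equilibrium actions have feasible cluster points.

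We then study what a pointwise limit can achieve. In compact continuous two-stage games with a convex follower, the original construction with continuous replies yields exactly the SPNEs of Baire class one. With three stages, we exhibit a compact continuous game that has no SPNE of Baire class one, and another in which the convergence assumption fails along every discretization.

**Keywords:** Subgame perfect Nash equilibrium; dynamic Stackelberg game; perturbation; constructive method; Baire class one.

## 1 Introduction

In a two-stage Stackelberg game $\Gamma=\langle A,\mathcal K,J^L,J^F\rangle$, a leader chooses $x\in A$, and a follower observes $x$ and chooses $y\in\mathcal K(x)$. Each minimizes a cost. When the follower has several best replies, a natural way to find an SPNE is to solve simpler games $\Gamma_n=\langle A_n,\mathcal K_n,J^L_n,J^F_n\rangle$ and pass to the limit. Two lines of work address this passage.

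**Limits of strategies in two-stage games.** Tikhonov and proximal perturbations were studied in [21] and [7]. Caruso, Ceparano and Morgan [4] treat general perturbations in Euclidean spaces under the following hypothesis.

**(H)** $A\subseteq A_n$ and $\operatorname{Liminf}A_n\subseteq A$. If $x_n\in A_n$ and $x_n\to x$, then $\operatorname{Liminf}\mathcal K_n(x_n)=\mathcal K(x)$. If $(x_n,y_n)\to(x,y)$, then $J^F_n(x_n,y_n)\to J^F(x,y)$ and
$$\limsup_n J_n^L(x,y_n)\le J^L(x,y)\le\liminf_n J^L_n(x_n,y_n).$$

Their main result [4, Theorem 2.1] reads as follows. Assume (H), and let $(x_n,\varphi_n)$ be an SPNE of $\Gamma_n$. If $(x_n,\varphi_n(x_n))\to(\bar x,\bar y)$ and $(\varphi_n)_n$ converges pointwise on $A$, then $(\bar x,\widehat\varphi)$ is an SPNE of $\Gamma$, where
$$\widehat\varphi(\bar x)=\bar y,\qquad \widehat\varphi(x)=\lim_n\varphi_n(x)\quad\text{for }x\ne\bar x.\tag{1}$$
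They leave dynamic games for future research. The stability and characterization of two-stage SPNE outcomes are developed in [5, 6, 8].

**Limits of outcomes in dynamic games.** For continuous games without chance moves, limits of pure equilibrium plays are equilibrium plays; see Harris [10], Börgers [3], and Hellwig, Leininger, Reny and Robson [13]. The last paper observes that limits of equilibrium strategies need not be equilibria, and builds supporting strategies by forward induction. He and Sun [12] prove existence and upper hemicontinuity of equilibrium payoffs when chance moves are atomless. All these results assume that payoffs are continuous in the actions.

Our main result, Theorem 2.1, contains [4, Theorem 2.1]. Under conditions (C1)–(C4) below, it allows:

- any horizon, several players moving at once, and chance moves with or without atoms;
- strategies that have no pointwise convergent subsequence;
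- approximate equilibria, and action sets that do not contain the original ones, such as finite grids;
- the kind of discontinuity that (H) permits for the leader's cost.

As in (1), every action of the resulting SPNE is a limit of actions prescribed by the perturbed equilibria. The proof combines a forward construction in the spirit of [13] with promised values [1] and with Mertens' selection theorem [19], which is used for a similar purpose in [20, 12].

Our second contribution shows that a single pointwise limit cannot replace this construction. Proposition 3.2 is a converse of [4, Theorem 2.1] for compact continuous games with a convex follower. It also shows that in compact continuous two-stage games with fixed action sets, some discretization converges to an SPNE. Theorem 3.4 shows that with three stages *every* discretization may fail.

Section 2 contains the model and the main result, Section 3 the results on pointwise limits, and Section 4 a discussion with examples.

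## 2 Construction of SPNEs

A game $\Gamma$ has a finite set $I$ of players and stages $t=1,2,\dots$ of two kinds.

- At a *decision stage* $t$, after a history $h$, the players of a set $I_t\subseteq I$ move simultaneously. Player $i$ chooses in a nonempty subset $\mathcal K^i(h)$ of a Polish space $U^i_t$. We write $\mathcal K(h)=\prod_{i\in I_t}\mathcal K^i(h)$.
- At a *chance stage* $t$, a shock is drawn from a standard Borel space $\Omega_t$ with law $q(\cdot\mid h)$.

All moves are observed. The first $t$ moves of a play $p$ are denoted by $p|t$. Player $i$ minimizes the expectation of a cost $J^i$ defined on plays. The game is *deterministic* if every $\Omega_t$ is a singleton. A finite horizon is obtained by making all late stages trivial chance stages.

Strategies are pure. We denote by $W(\sigma\mid h)\in\mathbb R^I$ the expected costs when the profile $\sigma$ is followed from $h$. The profile is an SPNE if no player $i$ can lower $W^i(\sigma\mid h)$, at any $h$, by changing her strategy.

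The perturbed games $\Gamma_n$ have the same players, stages and ambient spaces, with data $\mathcal K_n^i,q_n,J_n^i$. All costs are bounded by one constant. We fix a profile $\sigma_n$ of $\Gamma_n$ and write $W_n(g)$ for its expected costs from a history $g$. We assume that $\sigma_n$ is an *$\varepsilon_n$-SPNE*, with $\varepsilon_n\to0$, in the weak sense that
$$W^i_n(g)\le W^i_n\big(g,(a,\sigma_n^{-i}(g))\big)+\varepsilon_n\tag{2}$$
whenever $i$ moves after $g$ and $a\in\mathcal K^i_n(g)$. We also fix maps $r^i_n(g,a)\in\mathcal K_n^i(g)$, which convert an action $a\in U^i_t$ into one available in $\Gamma_n$.

We work in either of two settings.

- In the *Borel setting*, the sets of histories, the kernels, the costs, the strategies and the maps $r^i_n$ are Borel.
- In the *deterministic setting*, the games are deterministic and no measurability is required. Boundedness is then no restriction, since all costs may be composed with $\arctan$.

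### 2.1 Preliminaries on convergence and selections

A sequence of histories or plays *converges* if each action coordinate converges and each shock coordinate is eventually constant. In particular, no continuity in any single shock is assumed.

**Definition 2.1.** Let $h$ be a history of $\Gamma$ and let $N\subseteq\mathbb N$ be infinite. Histories $g_n$ of $\Gamma_n$ *track $h$ along $N$* if $g_n\to h$ along $N$ and, for each decision stage $s$ of $h$ and each $i\in I_s$, the action of $i$ at stage $s$ of $g_n$ is either $\sigma^i_n(g_n|s-1)$ for all $n$, or $r^i_n(g_n|s-1,h^i_s)$ for all $n$.

In the following conditions, $g_n$ and $p_n$ are histories and plays of $\Gamma_n$, while $h$ and $p$ belong to $\Gamma$. Conditions (C1)–(C3) are required along every subsequence.

**(C1)** Let $g_n\to h$. Before a decision stage, $r^i_n(g_n,a)\to a$ for every $a\in\mathcal K^i(h)$. Before a chance stage, $q_n(\cdot\mid g_n)\to q(\cdot\mid h)$ in total variation.

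**(C2)** If $p_n\to p$, then $\liminf_n J^i_n(p_n)\ge J^i(p)$ for every $i$.

**(C3)** If $p_n\to p$ and, at some fixed stage $s$, the action of $i$ in $p_n$ is $r^i_n(p_n|s-1,p^i_s)$ for all large $n$, then $\limsup_n J^i_n(p_n)\le J^i(p)$.

**(C4)** If $(g_n)_n$ tracks $h$ along $N$ and a decision stage follows $h$, then $(\sigma_n(g_n))_{n\in N}$ has a cluster point in $\mathcal K(h)$.

Only (C4) involves the equilibria. It holds for every choice of $(\sigma_n)_n$ if the spaces $U^i_t$ are compact and $\operatorname{Limsup}\mathcal K_n(g_n)\subseteq\mathcal K(h)$ along each subsequence with $g_n\to h$.

The next notion generalizes the case distinction in (1).

**Definition 2.2.** Given a profile $\sigma$ of $\Gamma$, the *shadow* $g_n(h)$ of a history $h$ is the history of $\Gamma_n$ defined recursively by $g_n(\emptyset)=\emptyset$, by $g_n(h,\omega)=(g_n(h),\omega)$ at chance stages, and by $g_n(h,a)=(g_n(h),b_n)$ at decision stages, where
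$$b_n^i=\begin{cases}\sigma^i_n(g_n(h))&\text{if }a^i=\sigma^i(h),\\ r^i_n(g_n(h),a^i)&\text{if }a^i\ne\sigma^i(h).\end{cases}$$

The shadow of $h$ depends on $\sigma$ only through its values at strict prefixes of $h$.

We use three known facts.

**(T1)** For sequences in a compact metric space, a convergent subsequence can be chosen as a Borel function of the sequence (compare [14]). Indeed, a cluster point $z$ can be chosen in a Borel way by [17]. Given $z$, take as $k$-th index the first later index whose term is within $1/k$ of $z$.

**(T2)** (Fatou's lemma in several dimensions [2].) Let $f_n$ be uniformly bounded measurable maps from a probability space to $\mathbb R^d$, with $\int f_n\to v$. Then $v=\int f$ for some measurable $f$ such that $f(\omega)$ is almost surely a cluster point of $(f_n(\omega))_n$. Atoms are allowed.

**(T3)** (Mertens [19].) Let $q$ be a Borel kernel between standard Borel spaces $E$ and $\Omega$. Let $L$ be a uniformly bounded Borel map from $E\times\Omega$ to the nonempty compact subsets of $\mathbb R^d$. Let $v:E\to\mathbb R^d$ be Borel, and suppose that each $v(e)$ is the $q(\cdot\mid e)$-integral of a measurable selection of $L(e,\cdot)$. Then $L$ has a jointly Borel selection $f$ with $\int f(e,\omega)\,q(d\omega\mid e)=v(e)$ for all $e$.

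### 2.2 Main result and constructive method

**Theorem 2.1.** *In either setting, let $\sigma_n$ be an $\varepsilon_n$-SPNE of $\Gamma_n$ with $\varepsilon_n\to0$, and assume (C1)–(C4). Then $\Gamma$ has an SPNE $\sigma$, Borel in the Borel setting, with the following property. There are infinite sets $N(h)\subseteq\mathbb N$, decreasing along every play, such that along $N(h)$*
$$g_n(h)\to h,\qquad \sigma_n(g_n(h))\to\sigma(h),\qquad W_n(g_n(h))\to v(h),\tag{3}$$
*where $v(h)\ge W(\sigma\mid h)$ componentwise. The second limit applies when a decision stage follows $h$.*

*Proof.* We first construct $\sigma$ and $v$, then compare $v$ with the true costs, and finally exclude deviations.

*Step 1.* We define $N(h)$, $\sigma(h)$ and $v(h)$ by induction on the length of $h$, so that (3) holds.

Suppose that $(g_n(h))_n$ tracks $h$ along a set $N$. By *thinning* $N$ we mean passing, by (T1), to an infinite subset along which $W_n(g_n(h))$ converges and, before a decision stage, $\sigma_n(g_n(h))$ converges in a fixed metrizable compactification of the action space. Condition (C4), applied to this subset, shows that the last limit lies in $\mathcal K(h)$. We call the subset $N(h)$, and the two limits $v(h)$ and $\sigma(h)$.

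For the empty history we thin $\mathbb N$. Now let $h$ be a history already treated.

*A decision stage follows $h$.* Let $a\in\mathcal K(h)$. By (3) and (C1), the shadows $g_n(h,a)$ track $(h,a)$ along $N(h)$. We obtain $N(h,a)$ by thinning $N(h)$.

If $a=\sigma(h)$, then $W_n(g_n(h,a))=W_n(g_n(h))$. If $a$ differs from $\sigma(h)$ only for player $i$, then $g_n(h,a)$ results from a unilateral move of $i$ at $g_n(h)$, so (2) applies. Taking limits along $N(h,a)$ gives
$$v(h,\sigma(h))=v(h),\qquad v^i\big(h,(a^i,\sigma^{-i}(h))\big)\ge v^i(h).\tag{4}$$

*A chance stage follows $h$.* We have $W_n(g_n(h))=\int W_n(g_n(h),\omega)\,q_n(d\omega\mid g_n(h))$. Boundedness and (C1) therefore give
$$\int W_n(g_n(h),\omega)\,q(d\omega\mid h)\to v(h)\quad\text{along }N(h).$$
Let $L(h,\omega)$ be the set of cluster points of the integrand along $N(h)$. It is nonempty and compact. In the Borel setting $L$ is Borel, because
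$$\operatorname{dist}(z,L(h,\omega))=\liminf_{n\in N(h)}\|z-W_n(g_n(h),\omega)\|.$$
By (T2), $v(h)$ is the integral of a selection of $L(h,\cdot)$. By (T3), such a selection $f(h,\omega)$ can be taken jointly Borel. In the deterministic setting we simply put $f(h,\omega)=v(h)$.

As in (T1), choose a subset of $N(h)$ along which $W_n(g_n(h),\omega)\to f(h,\omega)$, and thin it to obtain $N(h,\omega)$. Then $v(h,\omega)=f(h,\omega)$, so
$$v(h)=\int v(h,\omega)\,q(d\omega\mid h).\tag{5}$$

In the Borel setting every operation above is Borel. By induction, the shadows, the sets $N(h)$, and the maps $\sigma$ and $v$ are Borel in $h$.

*Step 2.* We claim that, for every play $p$ and every player $i$,
$$\liminf_t v^i(p|t)\ge J^i(p).\tag{6}$$
We also claim that, if $i$ departs from $\sigma^i$ at some stage of $p$, then
$$\limsup_t v^i(p|t)\le J^i(p).\tag{7}$$

By (3), we can choose $n_1<n_2<\cdots$ such that each action in $g_{n_t}(p|t)$ is within $1/t$ of the corresponding action in $p$, and
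$$\big|W^i_{n_t}(g_{n_t}(p|t))-v^i(p|t)\big|\le 1/t.$$
An expected cost is an average over plays. Hence there are plays $p_t^-$ and $p_t^+$ of $\Gamma_{n_t}$ that extend $g_{n_t}(p|t)$ and satisfy
$$J^i_{n_t}(p^-_t)\le W^i_{n_t}(g_{n_t}(p|t))\le J^i_{n_t}(p^+_t).$$
Both sequences of plays converge to $p$. Applying (C2) to $(p_t^-)_t$ gives (6).

Suppose that $i$ departs at stage $s$. For $t\ge s$, her action at stage $s$ of $p^+_t$ is $r^i_{n_t}(p_t^+|s-1,p^i_s)$, by Definition 2.2. Applying (C3) to $(p_t^+)_t$ gives (7).

*Step 3.* When $\sigma$ is followed from $h$, the process $(v^i(p|t))_t$ is a bounded martingale, by (4) and (5). Martingale convergence and (6) give $v^i(h)\ge W^i(\sigma\mid h)$.

Let $\tau=(\tau^i,\sigma^{-i})$ be a unilateral deviation. Under $\tau$ the same process is a bounded submartingale. If $\tau^i(h)\ne\sigma^i(h)$, then (7) applies to the plays that $\tau$ generates from $h$. Hence
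$$W^i(\tau\mid h)\ge v^i(h)\ge W^i(\sigma\mid h).\tag{8}$$

For arbitrary $h$, let $\theta$ be the first history, from $h$ onwards, at which $\tau^i$ and $\sigma^i$ differ. The two profiles induce the same law of the play stopped at $\theta$, which is the whole play when $\theta$ does not exist. Therefore
$$W^i(\tau\mid h)-W^i(\sigma\mid h)=\mathbb E\Big[\mathbf 1_{\{\theta\text{ exists}\}}\big(W^i(\tau\mid\theta)-W^i(\sigma\mid\theta)\big)\Big],$$
and this is nonnegative by (8). Thus $\sigma$ is an SPNE. ∎

**Remark 2.1.** Theorem 2.1 contains [4, Theorem 2.1]. Under (H), put $r^L_n(\emptyset,x)=x$ for $x\in A$. Let $r_n^F(x,y)$ be a point of $\mathcal K_n(x)$ whose distance from $y$ is minimal up to $1/n$. Then (C1)–(C3) hold, since any convergent subsequence can be completed to a full sequence by inserting its limit.

The only tracking sequences of length one are $(x_n)_n$ and the constant ones. The convergence assumed in [4] therefore gives (C4), the limits being feasible by (H). Finally, the shadow of $\bar x$ is $x_n$ and the shadow of $x\neq\bar x$ is $x$. So (3) reduces to (1).

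The proof describes the following method.

1. Compute an approximate SPNE of each perturbed game.
2. Replay the observed history in $\Gamma_n$. Players who conformed follow $\sigma_n$, and deviations are copied through $r_n$.
3. Take the limit of the next prescribed actions, along a subsequence of the one used at the preceding history. After a chance move, choose the subsequences so that expected costs are preserved.

Applied to finite grids, the method gives an existence result in which chance moves may have atoms.

**Corollary 2.2.** *Let $\Gamma$ be a Borel game with one mover at each decision stage and fixed compact action sets. Suppose that the costs are bounded and sequentially continuous for the convergence of Section 2.1, and that the kernels are continuous in total variation with respect to past actions. Then $\Gamma$ has a pure Borel SPNE.*

*Proof.* Define $\Gamma_n$ by restricting the actions to finite $1/n$-nets at stages $t\le n$, and to a single point at later stages. Backward induction from stage $n$, taking the first minimizer in each net, gives a Borel SPNE $\sigma_n$. Let $r^i_n$ select the first nearest point. Then (C1)–(C4) hold. ∎

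## 3 The scope of pointwise limits

In this section the games are deterministic and have finite horizon. There is one mover per stage, and actions lie in Euclidean spaces.

A map from a compact metric space to $\mathbb R^m$ is *Baire one* if it is a pointwise limit of continuous maps into $\mathbb R^m$. Equivalently, preimages of closed sets are $G_\delta$. This property survives changes at finitely many points. By Baire's theorem, the restriction of such a map to any nonempty closed set has a point of continuity [16, §24].

Consider a game with fixed compact action sets and continuous costs. A *discretization* consists of finite subsets converging to the action sets in Hausdorff distance, together with $\varepsilon_n$-SPNEs $\sigma_n$ of the restricted games, where $\varepsilon_n\to0$. A *rounding* of a history replaces each action by a nearest grid point.

We say that *strategies converge* if, for every history $h$, the actions $\sigma_n(g_n)$ have a common limit for all sequences of roundings $g_n$ of $h$. We say that *plays converge* if the same holds for the plays generated by $\sigma_n$ from $g_n$. With two stages, convergence of plays is the counterpart of the convergence assumption in [4].

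**Lemma 3.1.** *If strategies or plays converge along a discretization, the limit is a Baire one function of the history.*

*Proof.* Let $u_n$ be the maps on grid histories and let $u$ be their limit. Let $F$ be closed, and let $O_k$ be its open $1/k$-neighbourhood. Let $G_{n,k}$ be the set of histories all of whose roundings $g$ satisfy $u_n(g)\in O_k$. This set is open, because the roundings of histories near $h$ are among the roundings of $h$. Hence $u^{-1}(F)=\bigcap_{k,m}\bigcup_{n\ge m}G_{n,k}$ is $G_\delta$. ∎

### 3.1 Two stages

**Proposition 3.2.** *Let $A$ and $Y$ be compact, let $\mathcal K:A\rightrightarrows Y$ be continuous with nonempty compact values, and let $J^L,J^F$ be continuous on $A\times Y$. Let $(\bar x,\varphi)$ be an SPNE.*

*(i) Suppose that $\mathcal K(x)$ is convex and $J^F(x,\cdot)$ is convex on it, for all $x$. Then $(\bar x,\varphi)$ arises through (1), under (H), from SPNEs with continuous $\varphi_n$ if and only if $\varphi$ is Baire one. In that case each $\Gamma_n$ can be chosen to have a unique SPNE, with no correction needed in the limit.*

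*(ii) Suppose that $\mathcal K\equiv Y$. Then $(\bar x,\varphi)$ is the limit of the strategies along some discretization if and only if $\varphi$ is Baire one. In that case the plays can be made to converge as well.*

*(iii) Some SPNE with the same outcome has a Baire one follower's strategy.*

*Proof.* Let $\mathcal B$ be the follower's best reply correspondence and $V$ his optimal value. By Berge's theorem, $\mathcal B$ has compact graph and $V$ is continuous. Necessity in (i) holds because (1) changes a Baire one map at one point. Necessity in (ii) is Lemma 3.1. For sufficiency, fix continuous maps $u_n\to\varphi$.

*Proof of (i).* We adapt Cellina's approximation [9] so that it preserves pointwise convergence; see [15] for a related result. Cover $A$ by finitely many open balls $O_k$ of radius $1/n$ centred in $A$, with a subordinate partition of unity $(\lambda_k)$. Let $C_k$ be the closed convex hull of $\mathcal B(O_k\cap A)$. With $P$ denoting metric projection, put
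$$f_n(x)=\sum_k\lambda_k(x)P_{C_k}(u_n(x)),\qquad c_n(x)=P_{\mathcal K(x)}(f_n(x)).$$
These maps are continuous. Since $\varphi(x)$ belongs to $\mathcal K(x)$, and to $C_k$ whenever $\lambda_k(x)>0$,
$$\|c_n(x)-\varphi(x)\|\le\|u_n(x)-\varphi(x)\|\to0.$$

Let $x_n\to x$ and $\eta>0$. The closed $\eta$-neighbourhood of $\mathcal B(x)$ is convex and contains $\mathcal B(x')$ for all $x'$ near $x$. It therefore contains $f_n(x_n)$ for large $n$. By compactness, the distance from $(x,f_n(x))$ to the graph of $\mathcal B$ tends to zero uniformly in $x$. The continuous function $(x,w)\mapsto J^F(x,P_{\mathcal K(x)}w)-V(x)$ vanishes on that graph, so
$$\delta_n:=\max_{x\in A}\big[J^F(x,c_n(x))-V(x)\big]\to0.$$

Keep the action sets, put $\beta_n=\sqrt{\delta_n}+1/n$, and define
$$J_n^F(x,y)=J^F(x,y)+\beta_n\|y-c_n(x)\|^2.$$
The best reply $\varphi_n(x)$ is unique and continuous in $x$. Comparing it with $c_n(x)$ gives $\beta_n\|\varphi_n(x)-c_n(x)\|^2\le\delta_n$. Hence $\varphi_n\to\varphi$ pointwise.

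Finally, put $J^L_n(x,y)=J^L(x,y)+\gamma_n(x)$, where
$$\gamma_n(x)=\big[J^L(\bar x,\varphi_n(\bar x))-J^L(x,\varphi_n(x))\big]^++\|x-\bar x\|/n.$$
Then $(\bar x,\varphi_n)$ is the unique SPNE of $\Gamma_n$. Moreover $\gamma_n\ge0$, and $\gamma_n\to0$ pointwise because $(\bar x,\varphi)$ is an SPNE. Thus (H) holds on $A\times Y$.

*Proof of (ii).* Choose $0<\rho_n\le1/n$ such that $u_n$ varies by at most $1/n$ over distances at most $\rho_n$. Take a finite $\rho_n$-net $A_n$ containing $\bar x$. For $a\in A_n\setminus\{\bar x\}$, choose $x_a\in A$ within $\rho_n$ of $a$ that minimizes $\|\varphi(x_a)-u_n(a)\|$ up to $1/n$. Put $x_{\bar x}=\bar x$ and $\varphi_n(a)=\varphi(x_a)$. Take a finite $\rho_n$-net of $Y$ containing these values.

By uniform continuity, $(\bar x,\varphi_n)$ is an $\varepsilon_n$-SPNE with $\varepsilon_n\to0$. If $a_n$ rounds $x\ne\bar x$, then $u_n(a_n)\to\varphi(x)$ and, for large $n$,
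$$\|\varphi_n(a_n)-u_n(a_n)\|\le\|\varphi(x)-u_n(a_n)\|+1/n.$$
So $\varphi_n(a_n)\to\varphi(x)$. At $\bar x$ the reply is $\varphi(\bar x)$ for all $n$.

*Proof of (iii).* The map $x\mapsto\{y\in\mathcal B(x):J^L(x,y)\ge J^L(\bar x,\varphi(\bar x))\}$ has compact graph and nonempty values. It therefore has a Baire one selection [17]. Replace its value at $\bar x$ by $\varphi(\bar x)$. ∎

### 3.2 Three stages

Both counterexamples use the following set. We write $R(s)=\{z:(s,z)\in R\}$.

**Lemma 3.3.** *There are compact sets $S,Z\subseteq[0,1]$, a compact set $R\subseteq S\times Z$ with all sections $R(s)$ nonempty, and a continuous $c:Z\to[0,1]$ such that:*

*(a) the points $(s,z)$ with $R(s)=\{z\}$ are dense in $R$;*

*(b) the map $s\mapsto\arg\min_{R(s)}c$ has no Baire one selection on any nonempty open subset of $S$.*

*Proof.* Let $C$ be the Cantor set. Choose distinct points $d_1,d_2,\dots\in C$ such that those of even index are dense and so are those of odd index. Put
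$$Z_0=\{0,1\}\times\big(\{0\}\cup\{1/k:k\ge1\}\big),\qquad c_0(j,u)=1-u,$$
$$Q=\{(d,(j,0)):d\in C,\ j=0,1\}\cup\{(d_k,(k\bmod2,1/k)):k\ge1\}.$$
The set $Q$ is compact. Choose a sequence $(e_k,z_k)_k$ in $Q$ with every tail dense, and define the compact sets
$$S_0=(C\times\{0\})\cup\{(e_k,1/k):k\ge1\},$$
$$R_0=\{((d,0),z):(d,z)\in Q\}\cup\{((e_k,1/k),z_k):k\ge1\}.$$
The points in the second part of $R_0$ are dense in $R_0$ and have singleton sections. Any selection of $\arg\min_{R_0(\cdot)}c_0$ has first component $k\bmod 2$ at $(d_k,0)$. Its restriction to $C\times\{0\}$ is nowhere continuous, so it is not Baire one.

Now take $S=S_0^{\mathbb N}$, $Z=Z_0^{\mathbb N}$, $R=R_0^{\mathbb N}$ and $c(z)=\sum_{k\ge1}2^{-k}c_0(z^{(k)})$. Property (a) passes to the product. A nonempty open subset of $S$ contains a slice in which one coordinate ranges over all of $S_0$ and the others are fixed. Since $c$ is minimized coordinatewise, (b) follows. Finally, $S$ and $Z$ are compact, metrizable and zero-dimensional, so they embed in $[0,1]$. ∎

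**Theorem 3.4.** *There are two three-stage games of perfect information, with fixed compact Euclidean action sets and continuous costs, such that:*

*(i) in the first, no SPNE has all its strategies Baire one. Hence a limit of strategies along a discretization is never an SPNE, even after a correction at finitely many histories;*

*(ii) in the second, there is no discretization along which plays converge.*

*Proof.* In both games player 1 chooses $s\in S$ and has zero cost. Write $m(s)=\min_{R(s)}c$.

*Proof of (i).* Player 2 makes an offer $(z,w)\in Z\times[0,3]$, and player 3 accepts ($y=1$) or rejects ($y=0$). Player 2 pays $w$ if the offer is accepted and $3$ otherwise. Define
$$E_1=\{(s,z,w):w\ge c(z')+|z-z'|\text{ for some }z'\in R(s)\},$$
$$E_0=\{(s,z,w):w\le c(z')+|z-z'|\text{ for some }z'\in R(s)\}.$$
These sets are compact and cover all histories of length two. The cost of player 3 is $\operatorname{dist}((s,z,w),E_y)$. Thus $y$ is a best reply exactly on $E_y$.

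Suppose that an SPNE has Baire one strategies $\sigma^2$ and $\sigma^3$.

Consider $s$ with $R(s)=\{z_0\}$. Every offer $(z_0,w)$ with $w>c(z_0)$ must be accepted, so player 2 pays at most $c(z_0)$ in equilibrium. Her offer $(z,w)$ is therefore accepted and satisfies
$$c(z_0)+|z-z_0|\le w\le c(z_0).$$
So the offer is $(z_0,c(z_0))$, and it is accepted.

By (a), the Baire one function $(s,z)\mapsto\sigma^3(s,z,c(z))\in\{0,1\}$ equals $1$ on a dense subset of $R$. It has a point of continuity on $R$, so it equals $1$ on a nonempty relatively open set $O\subseteq R$. By (a) again, $O$ contains a point $(s_0,z_0)$ with $R(s_0)=\{z_0\}$. The projection of $R\setminus O$ on $S$ is compact and misses $s_0$. Its complement $G$ is therefore nonempty and open.

For $s\in G$, every offer $(z,c(z))$ with $z\in R(s)$ is accepted. Hence the equilibrium offer $(z,w)$ is accepted and $w\le m(s)$. By the definition of $E_1$, some $z'\in R(s)$ satisfies $c(z')+|z-z'|\le m(s)$. This forces $z=z'\in\arg\min_{R(s)}c$. The first component of $\sigma^2$ thus contradicts (b) on $G$. The last assertion of (i) follows from Lemma 3.1.

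*Proof of (ii).* The pairs $(C_0,C_1)$ of nonempty compact sets with $C_0\cup C_1=R$ form a compact metric space for the Hausdorff distance. This space is the image of the Cantor set under a continuous map $x\mapsto(C_0^x,C_1^x)$. Player 2 chooses $x$ in the Cantor set, and player 3 chooses $(j,z)\in\{0,1\}\times Z$. The costs are
$$J^2=c(z),\qquad J^3=\operatorname{dist}((s,z),C^x_j).$$
The optimal cost of player 3 is always zero.

Suppose that plays converge along a discretization. Let $\zeta(s)$ be the $Z$-component of the limit play from $s$. Let $(j(s,x),z(s,x))$ be the limit reply at $(s,x)$. These maps are Baire one by Lemma 3.1. Passing to the limit in (2) gives
$$\zeta(s)\in R(s),\qquad (s,z(s,x))\in C^x_{j(s,x)},\qquad c(z(s,x))\ge c(\zeta(s)).\tag{9}$$
By (b), the set $D=\{s:c(\zeta(s))>m(s)\}$ is dense in $S$.

We construct nonempty open sets $G_u\subseteq S$, indexed by finite sequences $u$ of positive integers, starting from $G_\emptyset=S$. Given $G_u$, choose $s_u\in G_u\cap D$ and a number $\ell_u$ with
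$$m(s_u)<\ell_u<c(\zeta(s_u)).$$
By (a), arbitrarily near $s_u$ there are points $s'$ with $R(s')=\{z'\}$ and $c(z')<\ell_u$. They differ from $s_u$, whose section is not a singleton. The function $s\mapsto\max_{R(s)}c$ is upper semicontinuous. We can therefore choose pairwise disjoint nonempty open sets $G_{uk}\subseteq G_u$, for $k\ge1$, such that $G_{uk}$ lies within $1/k$ of $s_u$ and
$$\max_{R(s)}c<\ell_u\quad\text{for all }s\in G_{uk}.\tag{10}$$

The relatively open sets $O_u=\{(s,z)\in R:s\in G_u,\ c(z)>\ell_u\}$ are pairwise disjoint. For incomparable indices this holds because the sets $G_u$ are disjoint, and for comparable ones it follows from (10).

Let $O^0$ and $O^1$ be the unions of the $O_u$ over indices of even and odd length, respectively. Both are nonempty, since $(s_u,\zeta(s_u))\in O_u$. So there is an action $x$ with
$$C_0^x=R\setminus O^1,\qquad C_1^x=R\setminus O^0.$$
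By (9), $(s_u,z(s_u,x))\in O_u$. Hence $j(s_u,x)$ is the parity of the length of $u$.

Since $s_{uk}\to s_u$, both parities are dense in the closure of the set of all $s_u$. The restriction of $j(\cdot,x)$ to that closed set is nowhere continuous, which contradicts Baire's theorem. ∎

## 4 Concluding discussion and illustrative examples

Theorem 2.1 produces a Borel SPNE from every discretization of either game in Theorem 3.4. In the first game, no finite correction of a pointwise limit does so. In the second, the convergence assumption cannot be met at all. Proposition 3.2 shows that neither failure occurs with two stages. The counterexamples use disconnected action sets, and we do not know whether convex ones exist.

Two restrictions in Theorem 2.1 cannot simply be dropped. Total variation cannot be replaced by weak convergence: the proof of Corollary 2.2 would then apply to the game of Luttmer and Mariotti [18], which has no SPNE. The example of Harris, Reny and Robson [11] rules out an unrestricted version for mixed equilibria with simultaneous moves. Continuous-time games are not covered here.

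The first example shows the correction made by shadows.

**Example 4.1.** A state $s$ is drawn uniformly from $[0,1]$. The leader then chooses $x\in[-1,2]$, and the follower chooses $y\in[-1,1]$. Let
$$J^L=J_n^L=(x-s)^2+(y-1)^2,\qquad J^F=-(x-s)y,\qquad J^F_n=J^F+\frac{y^2}{2n}.$$
In $\Gamma_n$ the follower plays the projection of $n(x-s)$ on $[-1,1]$, and the leader plays $x_n(s)=s+n/(1+n^2)$.

The pointwise limits are $x=s$ and $y=\operatorname{sign}(x-s)$, with $y=0$ when $x=s$. This is not an SPNE, since in every state the leader gains by increasing $x$ slightly. The shadow of $(s,s)$ is $(s,x_n(s))$, where the reply is $n^2/(1+n^2)$. Theorem 2.1 therefore sets $y=1$ on the whole diagonal and changes nothing else.

The second example shows why cluster points must be chosen with care after a chance move.

**Example 4.2.** The leader chooses $x\in\{0,1\}$, a shock $\omega$ is drawn uniformly from $[0,1]$, and the follower chooses $y\in\{0,1\}$. Let $b_n(\omega)$ be the $n$-th binary digit of $\omega$, and put
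$$J^L=J_n^L=xy+\frac{1-x}{2},\qquad J^F=0,\qquad J_n^F=\frac{|y-b_n(\omega)|}{n}.$$
The profile $x=0$, $y=b_n(\omega)$ is an SPNE of $\Gamma_n$, and no subsequence of the replies converges almost everywhere.

Choosing the smallest cluster point gives $y=0$ almost surely, and the leader then gains by deviating to $x=1$. Equation (5) instead makes the follower choose $y=1$ with probability exactly $1/2$ after $x=1$, which sustains the equilibrium.
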